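# No Sandwich Without Bread: Low-Degree and Sum-of-Squares Lower Bounds for Tensor Completion via Independent Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nonadaptive Tensor Deli algorithm samples the entries of a tensor independently, at a much higher rate on a few slices (the bread). We show that low-degree polynomial estimators need such a dense part under every independent sampling design. Let $\sigma$ be the largest spectral norm of a flattening of the tensor of sampling probabilities. Take an $n\times\cdots\times n$ tensor of fixed order $d\ge3$ with $r\le n$ Gaussian rank-one components, observed without noise. If $\sigma\le r/(D\log n)^{O(d)}$, then every degree-$D$ estimator has relative mean squared error $1-o(1)$. Hence estimators of polylogarithmic degree need $Np_{\max}=\widetilde\Omega(r^2)$, where $N$ is the expected number of samples and $p_{\max}$ is the largest sampling probability. Tensor Deli attains $\sigma=\widetilde O(r)$ when $r\le\sqrt n$. For $r\le n/\mathrm{polylog}(n)$, a variant with thicker bread attains $Np_{\max}=\widetilde O(r^2)$ in polynomial time for all budgets from $\widetilde\Theta(rn)$ to $\widetilde\Theta(rn^{d/2})$. We also prove a lower bound on $\sigma$, without the factor $r$, for sign-symmetric sum-of-squares relaxations.

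## 1 Introduction

Suppose that we want to reconstruct an order-$d$ tensor $\mathcal T\in\mathbb R^{n\times\cdots\times n}$ of low CP-rank, and that we may choose in advance the probability with which each entry is revealed. With equal probabilities, spectral and semidefinite methods use at least about $n^{d/2}$ samples. Haselby, Iwen, Karnik, and Wang [8] showed that unequal probabilities reduce this to nearly $n$. Their design is very far from uniform: at fixed rank, a few slices are sampled at about $n^{d-2}$ times the average rate. We ask how much flatter such a design can be, and how many extra samples a flatter design costs.

### 1.1 Notation and Preliminaries

The order $d\ge3$ is fixed. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log n$ and constants depending on $d$. For factor matrices $A^{(k)}\in\mathbb R^{n\times r}$, the tensor $\mathcal T=[[A^{(1)},\dots,A^{(d)}]]$ has entries
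$$\mathcal T_e=\sum_{\ell=1}^r\prod_{k=1}^dA^{(k)}_{e_k,\ell},\qquad e=(e_1,\dots,e_d)\in[n]^d .$$
In the *Gaussian model*, all entries of the factor matrices are independent standard normals. A *mode-$k$ slice* consists of the entries with a given $k$-th index.

A *design* is a tensor $\mathcal P\in[0,1]^{n\times\cdots\times n}$. The observed set $\Omega$ contains each $e$ with probability $\mathcal P_e$, independently of the other entries and of $\mathcal T$. Put $N=\sum_e\mathcal P_e$ and $p_{\max}=\max_e\mathcal P_e$.

A *flattening* of a tensor is a matrix obtained by splitting its modes into two nonempty groups, one for the rows and one for the columns. Let $\sigma(\mathcal X)$ be the largest spectral norm of a flattening of $\mathcal X$, and write $\sigma=\sigma(\mathcal P)$. Then
$$\sigma\le\|\mathcal P\|_F\le\sqrt{Np_{\max}}.\tag{1}$$

An estimator $\widehat{\mathcal T}$ has *degree $D$* if each $\widehat{\mathcal T}_e$ is a polynomial of degree at most $D$ in $(\mathcal T_f)_{f\in\Omega}$. Here $D\ge1$, and the coefficients may depend arbitrarily on $e$ and $\Omega$. We measure its accuracy by
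$$\operatorname{err}(\widehat{\mathcal T})=\mathbb E\|\widehat{\mathcal T}-\mathcal T\|_F^2\,\big/\,\mathbb E\|\mathcal T\|_F^2 .$$
The zero estimator has error $1$.

### 1.2 Prior Results

#### 1.2.1 Uniform Sampling

A generic tensor of fixed rank is determined by $O(n\log n)$ uniform samples [7]. For $d=3$, sum-of-squares methods use $\widetilde O(rn^{3/2})$ samples under incoherence or orthogonality assumptions [1, 13].

We will use the following result of Kivva and Potechin [9, Theorems 1.8 and 1.9, and Appendix D for $d>3$]. Let $\mathcal X=\sum_{\ell\le r}\lambda_\ell\,u^{(1)}_\ell\circ\cdots\circ u^{(d)}_\ell$, with positive weights and independent uniformly random unit vectors in $\mathbb R^s$. There is $C_0=C_0(d)$ such that, if $r\le s^{d/2}/\log^{C_0}s$, then a polynomial-time algorithm recovers $\mathcal X$ and its rank-one components exactly from $rs^{d/2}\log^{C_0}s$ uniformly random entries, with probability $1-o(1)$.

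#### 1.2.2 Nonuniform Sampling

The design of [8, Algorithm 5 and Theorem 4] samples a few $n\times n$ slices at rate $O(\mu_0r\log^2n/n)$, and $d-2$ subtensors of size $n\times n\times n$ at rate $O(\mu_0^2r^2\log n/n^2)$. Here $\mu_0$ bounds the coherence of $A^{(1)}$ and $A^{(2)}$. With high probability, the Gaussian model meets the assumptions of that theorem with two dense slices and $\mu_0=O(\log n)$.

Wedge sampling [11] also reaches $\widetilde O(n)$ samples at fixed rank, coherence, and condition number. It reveals entries in correlated pairs, so it is not a design in our sense.

#### 1.2.3 Lower Bounds

Barak and Moitra [1] tied the $n^{3/2}$ barrier to random XOR formulas. Lower bounds for uniformly random formulas appear in [6, 10, 15] and have recently been sharpened [14, 19]. Resolution bounds for formulas with power-law variable weights appear in [3]. We know of no earlier lower bound that covers an arbitrary tensor of sampling probabilities in terms of its flattenings.

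Several of our tools come from earlier work. The sum-of-squares proof uses the construction of Grigoriev [6] and Schoenebeck [15], with the width argument of [2]. The low-degree proof builds on the cumulant method of Schramm and Wein [16], the dual certificates of Sohn and Wein [17], and Wein's recursion for noiseless tensor decomposition [18]. Lemma 2 is a tensor relative of the graph-sum bounds of Mingo and Speicher [12]. For $d=2$, the norm $\sigma$ is the familiar parameter governing the giant component of an inhomogeneous random graph [4].

### 1.3 Main Contributions

We prove that in the noiseless Gaussian model with $r\le n$, estimators of polylogarithmic degree need $\sigma=\widetilde\Omega(r)$. Nothing is assumed about the shape of the design. It follows that any design on which such an estimator succeeds contains bread: an $a\times b$ submatrix of some flattening that receives $\widetilde\Omega(r\sqrt{ab})$ samples in expectation. It also follows that
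$$Np_{\max}=\widetilde\Omega(r^2).$$
For $r\le n/\mathrm{polylog}(n)$, we match this trade-off by a polynomial-time algorithm that combines the sandwich idea of [8] with [9]. At polylogarithmic rank, Tensor Deli and uniform sampling are the two ends of the resulting curve.

Our lower bounds are unconditional, but they concern restricted classes of algorithms. Some restriction is needed, because Gaussian elimination completes noiseless rank-one tensors from $\widetilde O(n)$ uniform samples [5]. We do not claim that the matching algorithms are themselves low-degree polynomials.

Section 2 explains the order-3 case. Section 3 treats the Gaussian model at every order. Section 4 treats other factor distributions and sum-of-squares relaxations. All proofs are deferred to the appendices.

## 2 Order-3 Tensors

For $d=3$, the barrier can be described by expected sample counts. Let $\Delta_k$ be the largest expected number of samples in a mode-$k$ slice. Let $\Delta_k'$ be the largest expected number in a mode-$k$ fiber, in which only the $k$-th index varies.

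**Theorem 1.** *Let $d=3$ and let $n$ be sufficiently large. Assume that*

*(a) $\mathcal T$ follows the Gaussian model with $r\le n$;*

*(b) $\Delta_k\Delta_k'\le r^2/(D\log n)^{76}$ for $k=1,2,3$.*

*Then every degree-$D$ estimator has error at least $1-2rn^{-3/2}$.*

Uniform sampling has $\Delta_k\Delta_k'=N^2/n^3$. At fixed rank, the sandwich of [8] has $\Delta_k\Delta_k'=\widetilde\Theta(1)$ in all three modes, with only $\widetilde O(n)$ samples.

For intuition, consider a rank-one tensor with $\pm1$ factors. It satisfies identities such as
$$\mathcal T_{i,j,k}\,\mathcal T_{i',j,k}\,\mathcal T_{i,j',k'}=\mathcal T_{i',j',k'} .$$
A set of $t$ samples predicts an entry when all other indices cancel in pairs. The expected number of such sets is controlled by contractions of $t$ copies of $\mathcal P$, and we bound each relevant contraction by $n^{3/2}\sigma^t$. At rank $r$, the other components act like noise, and each sample costs a further factor of $1/r$. The main work is to justify this last step when the observations contain no actual noise.

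## 3 Main Results

**Theorem 2.** *Let $n$ be sufficiently large in terms of $d$. Assume that*

*(a) $\mathcal T$ follows the Gaussian model with $r\le n$;*

*(b) $\sigma\le r/(D\log n)^{7d+17}$.*

*Then every degree-$D$ estimator has error at least $1-2rn^{-d/2}$.*

We have not optimized the exponent in (b).

**Corollary 1.** *For large $n$ and under assumption (a), suppose some degree-$D$ estimator has error below $1-2rn^{-d/2}$. Put $\rho=r/(D\log n)^{7d+17}$. Then $Np_{\max}\ge\rho^2$. Moreover, some flattening has a nonempty $a\times b$ submatrix that receives at least $\rho\sqrt{ab}/(1+d\log n)$ samples in expectation.*

For the Tensor Deli design, (1) gives
$$\sigma=O\big(\mu_0r\log^2n+\mu_0^2r^2n^{-1/2}\log n\big).$$
This is $\widetilde O(r)$ in the Gaussian model with $r\le\sqrt n$, so Tensor Deli works within logarithmic factors of the barrier. At polylogarithmic rank it has $N=\widetilde O(n)$ and $p_{\max}=\widetilde O(1/n)$. No design with this budget lets an estimator of polylogarithmic degree succeed with $p_{\max}\le n^{-1-\varepsilon}$.

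Theorem 2 is stronger than the bound on $Np_{\max}$. If we sample $n/s$ disjoint diagonal cubes of side $s$ at rate $p$, then $\sigma=ps^{d/2}$, exactly as for one cube. Thus many undersampled pieces of bread are no better than one.

The next algorithm attains the trade-off by making the bread thicker. Let $L=\log^{C}n$, where $C=\max\{C_0+1,2\}$.

**Algorithm 1: Thick-bread sandwich of side $s$**

1. Sample each $e$ independently, with probability $rL/s^{d/2}$ if all its indices are at most $s$, with probability $rL/s^{d-1}$ if exactly one index exceeds $s$, and with probability $0$ otherwise.
2. Apply the algorithm of [9] to the subtensor on $[s]^d$. Use its factors as the first $s$ rows of $B^{(1)},\dots,B^{(d)}$.
3. For each $k\in[d]$ and $i>s$, find row $i$ of $B^{(k)}$ from the linear equations
$$\sum_{\ell=1}^rB^{(k)}_{i,\ell}\prod_{k'\ne k}B^{(k')}_{f_{k'},\ell}=\mathcal T_f\qquad(f\in\Omega,\ f_k=i).$$
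4. Return $[[B^{(1)},\dots,B^{(d)}]]$.

**Theorem 3.** *Assume that*

*(a) $\mathcal T$ follows the Gaussian model with $r\le n/L$;*

*(b) $s$ is an integer with $n^{2/d}\le s\le n$.*

*Then Algorithm 1 runs in polynomial time and returns $\mathcal T$ with probability $1-o(1)$. Its design satisfies*
$$rLs^{d/2}\le N\le(d+1)rLs^{d/2},\qquad Np_{\max}\le(d+1)r^2L^2 .$$

As in [8, 9], exact recovery presumes that semidefinite programs and linear algebra problems are solved exactly.

## 4 General Results

### 4.1 Low-Degree Estimators

Only the signs of the factors need to be random. In the next theorem, the estimator may know all the magnitudes.

**Theorem 4.** *Let $\theta\in(0,1]$ and $w_{\ell,e}=\prod_k|A^{(k)}_{e_k,\ell}|$. Assume that*

*(a) the entries of the factor matrices have fixed magnitudes at most $1$ and independent uniform signs;*

*(b) $[r]$ has a partition $I_1,\dots,I_D$ with $\sum_{\ell\in I_j}w_{\ell,e}^2\ge\theta r$ for all $j$ and $e$;*

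*(c) $\max\{\sigma,1\}\le2^{-d-12}\,\theta^3r/D^{14+d/2}$.*

*Then every degree-$D$ estimator has error at least $1-rn^{-d/2}$.*

Without the factor $r$, the barrier holds for many more tensors and estimators. Call an estimator *$D$-local* if, given $\Omega$, each of its entries is a finite sum of square-integrable functions of at most $D$ observed entries each.

**Theorem 5.** *Assume that*

*(a) the law of $\mathcal T$ is unchanged when any slice is negated, and all entries have the same finite, positive second moment;*

*(b) $\sigma\le2^{-d-4}D^{-(d-2)/2}$.*

*Then every $D$-local estimator has error at least $1-n^{-d/2}$.*

Any nonzero tensor satisfies (a) once its slices are randomly permuted and randomly negated in every mode. These operations preserve all the assumptions of [8].

### 4.2 Sum-of-Squares Relaxations

Let $X^{(1)},\dots,X^{(d)}$ be matrices of variables with $n$ rows and a common number of columns, and put $\mathcal X=[[X^{(1)},\dots,X^{(d)}]]$. A polynomial is *even* if it is unchanged when any row of any $X^{(k)}$ is negated.

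For an integer $q\ge d/2$, a *sign-symmetric relaxation of degree $2q$* optimizes over linear functionals $\Lambda$ on polynomials of degree at most $2q$, as follows.

- It requires $\Lambda(gh^2)\ge0$ for every $g$ in a family of even polynomials that contains $1$.
- It may require $\Lambda((\mathcal X_f-\mathcal T_f)h)=0$ for $f\in\Omega$.
- It minimizes a lower semicontinuous convex function of the even moments and the fitted values $\Lambda(\mathcal X_f)$, $f\in\Omega$. This function may take the value $+\infty$, and so may encode constraints such as $\Lambda(1)=1$.

Here $h$ ranges over all polynomials allowed by the degree bound. The *output* of $\Lambda$ is the tensor $\Lambda(\mathcal X)$. The sum-of-squares relaxations of the nuclear norm in [1, 13] have this form.

**Theorem 6.** *Let $n\ge2$, $\delta>0$, and $D=2\lceil q\log_2n\rceil$. Assume that $\sigma\le2^{-d-4}D^{-(d-2)/2}$. With probability at least $1-n^{-q}-\delta$ over $\Omega$, the following holds for every $\mathcal T$ and every sign-symmetric relaxation of degree $2q$ that attains its optimum. The optimal solution whose moment vector has least Euclidean norm has an output with at most $n^{d/2}/\delta$ nonzero entries.*

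Thus such a relaxation needs $Np_{\max}=\Omega((q\log n)^{-(d-2)})$ to single out a dense tensor.

## Appendix A: Proofs

### A.1 Counting sets of samples

Let $V=[d]\times[n]$ be the set of *indices*, and identify subsets of $V$ with vectors in $\mathbb F_2^V$. For an entry $e$, put $\partial e=\{(k,e_k):k\in[d]\}$. For a set or multiset $F$ of entries, put $\partial F=\sum_{f\in F}\partial f$, and let $\operatorname{span}F$ be the span of the vectors $\partial f$. Since each $\partial f$ has one index in each mode,
$$\text{an element of }\operatorname{span}F\text{ has the same number of indices, mod 2, in every mode.}\tag{2}$$
For $x\in\{\pm1\}^V$, let $\chi_e(x)=\prod_{v\in\partial e}x_v$.

A set $F$ is *free* if the vectors $\partial f$, $f\in F$, are linearly independent. It *touches* $W\subseteq V$ if some $\partial f$ meets $W$. It is *anchored at $W$* if it touches $W$ and $\partial F\subseteq W$. An inclusion-minimal anchored set is an *ear of $W$*. The *weight* of $F$ is $\prod_{f\in F}\mathcal P_f=\mathbb P\{F\subseteq\Omega\}$.

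The design enters the lower bounds only through the following lemma, which is proved in Appendix B.

**Lemma 1.** *Let $t\ge1$.*

*(i) The free sets $F$ with $|F|=t$ and $|\partial F|\le b$ have total weight at most $n^{b/2}\big((2\sqrt t)^d\sigma\big)^t/t!$.*

*(ii) If $W$ has at most $m$ indices in each mode and $m\ge t$, then the ears of $W$ of size $t$ have total weight at most $\big((2\sqrt m)^d\sigma\big)^t$.*

### A.2 Proof of Theorem 4

#### A.2.1 Building a certificate

Fix $\Omega$ and a target entry $e$. Write $\mathcal T_f=\sum_\ell w_{\ell,f}\chi_f(x_\ell)$, where the $x_\ell\in\{\pm1\}^V$ are independent and uniform. We will construct a random variable $g_e$ such that $\mathcal T_e-g_e$ is orthogonal to every polynomial $h$ of degree at most $D$ in the observations. This gives
$$\mathbb E(h-\mathcal T_e)^2=\mathbb E\mathcal T_e^2-2\,\mathbb Ehg_e+\mathbb Eh^2\ge\mathbb E\mathcal T_e^2-\mathbb Eg_e^2.\tag{3}$$

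For $\lambda\in\mathbb R^\Omega$ near $0$ and a function $Z$ of the signs, define
$$\langle Z\rangle=\frac{\mathbb E\big[Z\exp(\sum_{f\in\Omega}\lambda_f\mathcal T_f)\big]}{\mathbb E\exp(\sum_{f\in\Omega}\lambda_f\mathcal T_f)}=\sum_\beta\kappa\big(Z,(\mathcal T_f)_{f\in\beta}\big)\frac{\lambda^\beta}{\beta!}.$$
Here $\beta$ ranges over multisets in $\Omega$, and $\kappa$ is the joint cumulant. It suffices to make $\langle\mathcal T_e-g_e\rangle$ have no terms of degree at most $D$. Multiplying by the denominator and comparing coefficients then gives the required orthogonality.

Let $\kappa_{f,\beta}$ be the joint cumulant of $\chi_f$ and $(\chi_{f'})_{f'\in\beta}$ under uniform signs. Cumulants add over independent components, so for $I\subseteq[r]$,
$$[\lambda^\beta]\Big\langle\sum_{\ell\in I}w_{\ell,f}\chi_f(x_\ell)\Big\rangle=\frac{\kappa_{f,\beta}}{\beta!}\sum_{\ell\in I}w_{\ell,f}\prod_{f'\in\beta}w_{\ell,f'}.\tag{4}$$
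If $\kappa_{f,\beta}\ne0$, then $\partial\beta=\partial f$, since otherwise a change of signs would negate the cumulant. If $|\beta|=b$, the moment-cumulant formula bounds $|\kappa_{f,\beta}|$ by the number of ordered partitions of $b+1$ objects. Hence $|\kappa_{f,\beta}|\le(b+1)^{b+1}$.

For $j\le D$, define
$$Z_{j,f}=\frac{\sum_{\ell\in I_j}w_{\ell,f}\chi_f(x_\ell)}{\sum_{\ell\in I_j}w_{\ell,f}^2}.$$
For a multiset $\alpha$ in $\Omega$ of size $a\in[1,D]$, list its elements lexicographically as $f_1,\dots,f_a$, and put $U_\alpha=\prod_{j\le a}Z_{j,f_j}$.

The $Z_{j,f}$ are centered, independent for different $j$, and orthogonal for different $f$. So the $U_\alpha$ are pairwise orthogonal, and $\mathbb EU_\alpha^2\le(\theta r)^{-|\alpha|}$ by assumption (b). The groups remain independent under the exponential tilt, so (4) gives
$$\langle U_\alpha\rangle=\prod_{j\le a}\langle Z_{j,f_j}\rangle=\lambda^\alpha+\text{terms of higher degree}.$$
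We may therefore take $g_e=\sum_{1\le|\gamma|\le D}c_\gamma U_\gamma$, where
$$c_\gamma=[\lambda^\gamma]\langle\mathcal T_e\rangle-\sum_{1\le|\alpha|<|\gamma|}c_\alpha\,[\lambda^\gamma]\langle U_\alpha\rangle.\tag{5}$$

#### A.2.2 Bounding the coefficients

Put $H=8D^7/\theta$. Fix $\gamma$ of size $t\le D$, and fix $1\le a<t$. We claim that
$$\sum_{|\alpha|=a}\big|[\lambda^\gamma]\langle U_\alpha\rangle\big|\le H^{t-a}.\tag{6}$$

Each nonzero contribution comes from a multiset $\alpha=(f_1,\dots,f_a)$ and a splitting $\gamma=\beta_1+\dots+\beta_a$ with every $\kappa_{f_j,\beta_j}\ne0$. The blocks $\beta_j$ are nonempty, and those of size at least two have total size at most $2(t-a)$. These larger blocks are described by a list of at most $2(t-a)$ pairs $(j,f)$ with $j\le a$ and $f\in\gamma$. There are at most $(at+1)^{2(t-a)}\le D^{4(t-a)}$ such lists.

The list determines the contribution. Each larger block determines its $f_j$ through $\partial f_j=\partial\beta_j$, and the remaining elements of $\gamma$ are the remaining $f_j$.

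By (4), a singleton block contributes a factor $1$. A block of size $b\ge2$ contributes a factor of magnitude at most $(b+1)^{b+1}/\theta\le(8D^3/\theta)^{b-1}$. Since $\sum_j(|\beta_j|-1)=t-a$, this proves (6).

Equation (4) also gives $|[\lambda^\gamma]\langle\mathcal T_e\rangle|\le rH^{t-1}$. Induction in (5) now yields
$$|c_\gamma|\le rH^{t-1}\Big(1+\sum_{a=1}^{t-1}2^{a-1}\Big)=r(2H)^{t-1}.\tag{7}$$

#### A.2.3 Locating the nonzero coefficients

Call a set of entries *inseparable* if it has no partition into two nonempty parts whose spans meet only in $0$. If a set does have such a partition, each inseparable subset lies in one part. This gives two facts:

- The union of two intersecting inseparable sets is inseparable.
- An inseparable set stays inseparable when we add entries $f$ with $\partial f$ in its span.

Two families of characters whose spans meet only in $0$ are independent, so their mixed cumulants vanish. Hence $\kappa_{f,\beta}\ne0$ implies that $\{f\}\cup\operatorname{supp}\beta$ is inseparable.

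Let $\operatorname{cl}\alpha=\{f\in\Omega:\partial f\in\operatorname{span}\alpha\}$. Call a multiset $\alpha$ in $\Omega$ *admissible for $e$* if $\partial\alpha=\partial e$ and $\{e\}\cup\operatorname{cl}\alpha$ is inseparable. We show by induction on $|\gamma|$ that $c_\gamma\ne0$ only if $\gamma$ is admissible.

If the first term of (5) is nonzero, then $\kappa_{e,\gamma}\neq0$, and the second fact shows that $\gamma$ is admissible. Otherwise there are an admissible $\alpha=(f_1,\dots,f_a)$ and a splitting $\gamma=\sum_j\beta_j$ with every $\kappa_{f_j,\beta_j}\ne0$. Then $\partial\gamma=\partial e$ and $\operatorname{cl}\alpha\subseteq\operatorname{cl}\gamma$. By the first fact, $\{e\}\cup\operatorname{cl}\alpha\cup\operatorname{supp}\gamma$ is inseparable. By the second, so is $\{e\}\cup\operatorname{cl}\gamma$.

#### A.2.4 Splitting admissible multisets into ears

**Claim.** *If $\alpha$ is admissible for $e$, then there are disjoint nonempty sets $E_0,\dots,E_h\subseteq\Omega$ with the following properties. They cover $\operatorname{supp}\alpha$ and have total size at most $|\alpha|$. The set $E_0$ is free, with $\partial E_0=\partial e$. For $j\ge1$, $E_j$ is an ear of the set of all indices occurring in $E_0,\dots,E_{j-1}$.*

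We will sometimes use an *extra* entry from outside $\operatorname{supp}\alpha$, and pay for it with a repeated entry of $\alpha$.

Let $O$ be the set of entries of odd multiplicity in $\alpha$, so that $\partial O=\partial e$. Take $E_0$ to be a smallest subset of $O$ with $\partial E_0=\partial e$. It is free by minimality.

At a later stage, let $Q$ be the part of $\operatorname{supp}\alpha$ already used, let $R\ne\emptyset$ be the rest, and let $W$ be the set of indices used so far. We maintain that $\partial f\in\operatorname{span}Q$ for every extra entry $f$ already chosen. Every element of $\operatorname{span}Q$, including $\partial e$, is a subset of $W$.

If some subset of $R$ is anchored at $W$, take a minimal one as the next ear. Otherwise, both of the following hold.

1. No nonzero element of $\operatorname{span}R$ is a subset of $W$. In particular, $\operatorname{span}Q\cap\operatorname{span}R=\{0\}$.
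2. The set $O\cap R$ does not touch $W$, because $\partial(O\cap R)=\partial e+\partial(O\cap Q)\subseteq W$.

Since $\{e\}\cup\operatorname{cl}\alpha$ is inseparable, some $f\in\operatorname{cl}\alpha$ has $\partial f$ in neither $\operatorname{span}Q$ nor $\operatorname{span}R$. This $f$ is a new extra entry, and
$$\partial f=S+\partial R',\qquad 0\ne S\in\operatorname{span}Q,\quad R'\subseteq R,\quad\partial R'\ne0 .$$
The set $R'\cup\{f\}$ is anchored at $W$. Take a minimal anchored subset of it as the next ear. This ear must contain $f$, so it equals $R''\cup\{f\}$ with $R''\subseteq R'$. Now
$$\partial R''+\partial R'=\partial(R''\cup\{f\})+S\subseteq W,$$
so $\partial R''=\partial R'$ by item 1. Hence $\partial f\in\operatorname{span}(Q\cup R'')$, which preserves the invariant.

Suppose that $R''\subseteq O$. By item 2, $\partial R''$ is disjoint from $W$, and hence from $S$. Then $S$ is a nonempty proper subset of $\partial f$, contradicting (2). So $R''$ contains an entry of even multiplicity.

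Every step thus uses a new element of $\operatorname{supp}\alpha$, and every extra entry comes with a new element of multiplicity at least two. This proves the claim.

#### A.2.5 Putting it all together

Let $K_t$ count the pairs $(e,\alpha)$ such that $|\alpha|=t$ and $\alpha$ is admissible for $e$. Put $\bar\sigma=\max\{\sigma,1\}$.

A sequence $E_0,\dots,E_h$ from the claim determines $e$ and leaves at most $\binom{2t-1}{t}\le4^t$ choices for $\alpha$. There are fewer than $2^t$ possible sequences of sizes. For fixed sizes, sum the weights over $E_h,\dots,E_1$ in turn using Lemma 1(ii) with $m=t$. Then sum over $E_0$ using Lemma 1(i) with $b=d$. Since the sets are disjoint, their weights multiply, and we obtain
$$\mathbb EK_t\le n^{d/2}\big(2^{d+3}t^{d/2}\bar\sigma\big)^t .$$

Combine this with (7) and the orthogonality of the $U_\alpha$. Averaging over $\Omega$ as well,
$$\sum_e\mathbb Eg_e^2\le\sum_{t=1}^D\frac{r^2(2H)^{2t-2}}{(\theta r)^t}\,\mathbb EK_t\le\frac{r^2n^{d/2}}{4H^2}\sum_{t\ge1}\Big(\frac{2^{d+11}D^{14+d/2}\bar\sigma}{\theta^3r}\Big)^t\le\theta r^2n^{d/2}.$$
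The last step uses assumption (c), which makes the ratio at most $1/2$. Since $\mathbb E\|\mathcal T\|_F^2\ge\theta rn^d$, summing (3) over $e$ proves the theorem. ∎

### A.3 Proof of Theorem 5

For $S\subseteq V$, let $\operatorname{len}S$ be the least size of a set $F\subseteq\Omega$ with $\partial F=S$, or $\infty$ if there is none. A smallest such set is free. Lemma 1(i), the bound $t!\ge(t/3)^t$, and assumption (b) give
$$\mathbb E\,\#\{S:|S|\le b,\ \operatorname{len}S=t\}\le n^{b/2}4^{-t}\qquad(1\le t\le D).\tag{8}$$
So the set $\Omega_D=\{e:\operatorname{len}\partial e\le D\}$ has $\mathbb E|\Omega_D|\le n^{d/2}$.

Fix $\Omega$, an entry $e\notin\Omega_D$, and $F\subseteq\Omega$ with $|F|\le D$. Then $\partial e\notin\operatorname{span}F$. Hence some $x$ has $\chi_e(x)=-1$ and $\chi_f(x)=1$ for all $f\in F$. Multiplying every entry $\mathcal T_f$ by $\chi_f(x)$ preserves the law of $\mathcal T$, fixes the entries in $F$, and negates $\mathcal T_e$. So $\mathcal T_e$ is orthogonal to every square-integrable function of the entries in $F$.

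It follows that $\mathbb E[(\widehat{\mathcal T}_e-\mathcal T_e)^2\mid\Omega]\ge\mathbb E\mathcal T_e^2$. Sum over $e\notin\Omega_D$ and average over $\Omega$. ∎

### A.4 Proof of Theorem 6

By (8), with probability at least $1-n^q2^{-D}\ge1-n^{-q}$, no $S$ with $|S|\le2q$ has $D/2<\operatorname{len}S\le D$. By Markov's inequality, $|\Omega_D|\le n^{d/2}/\delta$ with probability at least $1-\delta$. Assume both events, and put
$$\mathcal D=\{S:|S|\le2q,\ \operatorname{len}S\le D/2\}.$$
This family contains $\emptyset$ and every $\partial f$ with $f\in\Omega$. Since length is subadditive,
$$S,S'\in\mathcal D\ \text{ and }\ |S+S'|\le2q\quad\Longrightarrow\quad S+S'\in\mathcal D.\tag{9}$$

For a monomial $m$, let $S(m)$ be the set of $(k,i)$ such that $m$ has odd total degree in row $i$ of $X^{(k)}$. Given a feasible $\Lambda$, define $\Lambda'(m)=\Lambda(m)$ if $S(m)\in\mathcal D$, and $\Lambda'(m)=0$ otherwise. The even moments and fitted values are unchanged, so the objective is unchanged.

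We check that $\Lambda'$ is feasible. By (9), the relation $S(m)+S(m')\in\mathcal D$ is an equivalence relation on monomials of degree at most $q$. Split $h=\sum_ch_c$ according to its classes. For each even constraint polynomial $g$,
$$\Lambda'(gh^2)=\sum_c\Lambda(gh_c^2)\ge0 .$$
Next, let $f\in\Omega$ and $\deg m\le2q-d$. By (9), $S(m)\in\mathcal D$ if and only if $S(m)+\partial f\in\mathcal D$. So $\Lambda'((\mathcal X_f-\mathcal T_f)m)$ is either $0$ or equal to its value under $\Lambda$. The data constraints are therefore preserved.

The optimal set is closed and convex, so it has a unique element $\Lambda$ of least norm. Passing to $\Lambda'$ only replaces moments by zero, so $\Lambda'=\Lambda$. Thus $\Lambda(\mathcal X_e)=0$ for all $e\notin\Omega_D$. ∎

### A.5 Proof of Theorem 2

Put $M=(D\log n)^{6d+17}$. If $r<M$, then $\sigma\le(D\log n)^{-d}$, and Theorem 5 gives the result for large $n$.

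Now let $r\ge M$, so that $\max\{\sigma,1\}\le r/M$. Split $[r]$ into $D$ groups, each of size at least $r/(2D)\ge\log^2n$. Let $\mathcal E$ be the event that both of the following hold.

- Every factor entry has magnitude at most $\log n$.
- For every $e$ and every group, at least a $2^{-d-1}$ fraction of its members $\ell$ have $|A^{(k)}_{e_k,\ell}|\ge1/2$ for all $k$.

Each $\ell$ has the latter property independently with probability at least $2^{-d}$. Gaussian tails, the Chernoff bound, and a union bound give $\mathbb P(\mathcal E^c)\le3^{-d}n^{-d}$ for large $n$.

Condition on magnitudes in $\mathcal E$ and divide each factor matrix by $\log n$. Assumptions (a) and (b) of Theorem 4 hold with $\theta=2^{-3d-2}/(D\log^{2d}n)$. Assumption (c) holds for large $n$ by the choice of $M$.

Finally, $\mathbb E\mathcal T_e^2=r$ and $\mathbb E\mathcal T_e^4\le3^dr^2$. By Cauchy–Schwarz, $\mathcal E^c$ carries at most an $n^{-d/2}$ fraction of $\mathbb E\|\mathcal T\|_F^2$. The error is therefore at least $(1-rn^{-d/2})(1-n^{-d/2})\ge1-2rn^{-d/2}$. ∎

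### A.6 Proofs of Theorem 1 and Corollary 1

The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum. For $d=3$ this gives $\sigma^2\le\max_k\Delta_k\Delta_k'$, so Theorem 1 follows from Theorem 2.

In Corollary 1, Theorem 2 gives $\sigma>\rho$, and (1) gives the first assertion. For the second, take a flattening of norm $\sigma$ with nonnegative unit singular vectors $u,v$. Sort $u$ in decreasing order, append a zero, and write $u=\sum_j(u_j-u_{j+1})\mathbf 1_{[j]}$. Then
$$\sum_j(u_j-u_{j+1})\sqrt j=\sum_ju_j\big(\sqrt j-\sqrt{j-1}\big)\le\Big(\sum_{j\le n^d}\frac1j\Big)^{1/2}\le\sqrt{1+d\log n}.$$
The same holds for $v$. So if every $a\times b$ submatrix has sum at most $\tau\sqrt{ab}$, then $\sigma\le\tau(1+d\log n)$. ∎

### A.7 Proof of Theorem 3

Since $rL\le n\le s^{d/2}\le s^{d-1}$, we have $p_{\max}=rL/s^{d/2}\le1$. Also $N=rLs^{d/2}+d(n-s)rL$. This gives the stated bounds.

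The directions of Gaussian vectors are uniform and independent of their lengths, so the result of [9] applies to the cube. With probability $1-o(1)$, step 2 finds the first $s$ rows of all factors, up to a common permutation of the columns and rescalings that leave each component unchanged.

The number of equations in each system of step 3 is binomial with mean $rL$. So all systems have at least $r$ equations, except with probability $dn\exp(-rL/8)=o(1)$.

Consider any $r$ of the equations in one system. Up to column scaling, their coefficient matrix has independent columns, each consisting of $r$ distinct monomials in Gaussian variables. Such a column lies in any given hyperplane with probability zero. The matrix is therefore almost surely invertible. Step 3 thus recovers the remaining rows with the same permutation and scalings. ∎

## Appendix B: Lemmas on Flattening Norms

A *network* $G$ on the nodes $[t]$ consists of one partial matching of $[t]$ for each mode $k\in[d]$. Each node has one *leg* in each mode, and a leg is *open* if it is unmatched. A *labeling* assigns an entry $f^v\in[n]^d$ to each node $v$, so that nodes matched in mode $k$ have the same $k$-th index.

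Let $\mathcal P_G$ be the tensor with one mode for each open leg whose entries are the sums of $\prod_v\mathcal P_{f^v}$ over labelings with prescribed indices on the open legs.

**Lemma 2.** *Let $G$ be a connected network with $t$ nodes and at least one open leg. Then $G$ has at least two open legs, and $\sigma(\mathcal P_G)\le\sigma^t$.*

*Proof.* We use induction on $t$. If $t=1$, then $\mathcal P_G=\mathcal P$.

For $t\ge2$, we first show that two different nodes have open legs. In every mode, the number of open legs has the same parity as $t$. If only one node had open legs, some mode would have exactly one. Then $t$ would be odd, so every mode would have one. That node would be isolated, contradicting connectivity.

Take a spanning tree, and delete an edge on the path between two nodes with open legs. This splits the nodes into connected subnetworks $G_1,G_2$, each containing an open leg of $G$. Regard the legs joining them as open in each. Then
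$$\mathcal P_G(a,b)=\sum_c\mathcal P_{G_1}(a,c)\,\mathcal P_{G_2}(c,b),$$
where $a$, $b$, and $c$ label nonempty sets of legs.

A flattening of $\mathcal P_G$ splits $a=(a',a'')$ and $b=(b',b'')$, with rows $(a',b')$ and columns $(a'',b'')$. Either $a'$ and $b''$ are both nonempty, or $a''$ and $b'$ are both nonempty. After transposing, assume the former.

Let $M_1$ be the flattening of $\mathcal P_{G_1}$ with rows $a'$ and columns $(a'',c)$. Let $M_2$ be the flattening of $\mathcal P_{G_2}$ with rows $(c,b')$ and columns $b''$. The given flattening of $\mathcal P_G$ equals
$$(M_1\otimes I_{b'})(I_{a''}\otimes M_2).$$
Its norm is at most $\|M_1\|\|M_2\|$, which is at most $\sigma^t$ by induction. ∎

*Proof of Lemma 1.* Suppose a network on $[t]$ has $b'$ open legs, with at least one in each component. Restrict each open leg to a set of at most $m$ indices. In each component, apply Lemma 2 and multiply a flattening by the two indicator vectors of the allowed rows and columns. This gives
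$$\sum_{\text{labelings}}\ \prod_v\mathcal P_{f^v}\le m^{b'/2}\sigma^t.\tag{10}$$
There are at most $\binom t{2j}t^j$ partial matchings of $[t]$ with $j$ pairs. Hence, for any $m\ge1$,
$$\sum_Gm^{(\text{number of open legs of }G)/2}\le(\sqrt t+\sqrt m)^{dt}.\tag{11}$$

(i) Take any of the $t!$ orderings of a free set $F$. For each index, pair off as many of its occurrences as possible. The result is a labeled network with $|\partial F|\le b$ open legs. A component without open legs would give a nonempty subset of $F$ with zero sum, so there is none. Apply (10) with $m=n$. By (11) with $m=1$, there are at most $(2\sqrt t)^{dt}$ networks. Dividing by $t!$ proves (i).

(ii) Order an ear $F$. Leave open every leg whose index lies in $W$. Pair the remaining legs by index, which is possible because $\partial F\subseteq W$. Some component has an open leg, and its entries form a set anchored at $W$. By minimality, this component is the whole network. Now (10) and (11) bound the total weight by $(\sqrt t+\sqrt m)^{dt}\sigma^t\le((2\sqrt m)^d\sigma)^t$. ∎
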